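\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\mc}{mc}

\title{\Large A nearly optimal eigenvalue bound for the max-$k$-cut of a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive a closed form upper bound for the max-$k$-cut of a graph, $k\geq 3$, in terms of its maximum degree and its $k-1$ largest Laplacian eigenvalues. The bound is never worse than the eigenvalue bound of Van Dam and Sotirov, and it is strictly better whenever the largest eigenvalue has multiplicity less than $k-1$. With suitable vertex weights, it improves in the same way the bounds of Nikiforov and of Alencar, De Lima, and Nikiforov, and every bound obtained by a diagonal perturbation of the Laplacian matrix. It also turns the strong form of Hoffman's bound on the chromatic number of a regular graph into a lower bound on the number of monochromatic edges.

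We construct regular graphs with prescribed eigenvalues which show that the number of uncut edges guaranteed by the bound is best possible up to a factor $k/(k-1)$. For $k=3$ the bound is exactly optimal, and for every larger $k$ it is exactly optimal on an open set of spectra.
\end{abstract}

\section{Introduction}

A $k$-cut of a graph $G=(V,E)$ consists of the edges that run between different parts of a partition of $V$ into at most $k$ parts. The max-$k$-cut problem asks for the largest size $\mc_k(G)$ of a $k$-cut. Equivalently, $|E|-\mc_k(G)$ is the least number of monochromatic edges in a coloring of the vertices with $k$ colors. The problem is NP-hard, so upper bounds that are easy to evaluate are of interest.

For $k=2$, Mohar and Poljak \cite{MP} bounded the max-cut by means of the largest eigenvalue of the Laplacian matrix $L$, and Delorme and Poljak \cite{DP} sharpened this by perturbing the diagonal of $L$. Van Dam and Sotirov \cite{DS} extended both results to all $k$. Their main theorem gives
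\begin{equation}\label{old}
\mc_k(G)\leq \frac{n(k-1)}{2k}\,\lambda_{\max}(L)
\end{equation}
for a graph on $n$ vertices. Nikiforov \cite{Nik} then found a counterpart of \eqref{old} for the adjacency matrix. Alencar, De Lima, and Nikiforov \cite{ALN} gave a common generalization that also covers the signless Laplacian. Each of these bounds involves a single eigenvalue. One can do better with information other than eigenvalues. Examples are the semidefinite programming (SDP) relaxation of Frieze and Jerrum \cite{FJ} and the bounds of Anjos and Neto \cite{AN}, which involve additional geometric parameters.

In two related problems it has long been known how to use several eigenvalues. The first is graph partitioning with prescribed part sizes, see Donath and Hoffman \cite{DH} and Rendl and Wolkowicz \cite{RW}. The second is graph coloring. Hoffman \cite{Hof} proved that a graph is not $k$-colorable if its largest and its $k-1$ smallest adjacency eigenvalues have a positive sum; see \cite{CH} for a recent strengthening. Interlacing \cite{Hae} extends this to improper colorings, see Bollob\'as and Nikiforov \cite{BN} and Coutinho, Grandsire, and Passos \cite{CGP}. In these extensions, however, the number of edges inside a part is divided by the size or volume of that part. Since parts may be small, they do not directly give a good bound for the max-$k$-cut.

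\medskip
\noindent{\bf Main results and outline.}
In Section \ref{sec:known} we write the known one-eigenvalue bounds in a common form by using vertex weights. Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}, which bounds $\mc_k(G)$ in terms of $k-1$ eigenvalues. A simple consequence is that if $\lambda_1\geq\dots\geq\lambda_{k-1}>0$ are the largest Laplacian eigenvalues and $\bar\lambda$ is their mean, then
\[
\mc_k(G)\leq \frac{n(k-1)}{2k}\,\bar\lambda+\frac{n(k-2)}{8k\lambda_{k-1}}\sum_{j=1}^{k-1}(\lambda_j-\bar\lambda)^2 .
\]
Thus $\lambda_{\max}(L)$ in \eqref{old} can be replaced by an average, at the cost of a second order term. In Section \ref{sec:compare} we prove that Theorem \ref{thm:main} dominates the eigenvalue bounds from \cite{ALN,DS,Nik}, including the optimally perturbed one, and we quantify the gain. In Section \ref{sec:color} we show that if the $k-1$ largest normalized Laplacian eigenvalues sum to $k-\eta$ with $\eta>0$, then every $k$-coloring has at least $\eta^2|E|/k$ monochromatic edges.

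In Section \ref{sec:tight} we show that little room is left for further improvement. For regular graphs of degree $\Delta$, no bound in terms of $\lambda_1/\Delta,\dots,\lambda_{k-1}/\Delta$ can guarantee a fraction of uncut edges that exceeds ours by more than a factor $k/(k-1)$. For $k=3$, and in two ranges of the parameters for every $k$, no improvement is possible at all; see Theorem \ref{thm:tight}. In particular, for every $k\geq 3$ there are infinitely many graphs that are not $k$-colorable, for which the new bound is exact while all one-eigenvalue bounds above are at least $|E|$.

\section{One-eigenvalue bounds for the max-$k$-cut problem}\label{sec:known}

Throughout, $G=(V,E)$ is a graph on $n$ vertices, none of them isolated, and $3\leq k\leq n$. We write $A$ for the adjacency matrix, $D$ for the diagonal matrix of degrees, and $L=D-A$. The all-ones vector of length $n$ is $u_n$, and $t_+=\max\{t,0\}$. Sections \ref{sec:known} and \ref{sec:new} hold without change for nonnegative edge weights.

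For a vector $d$ with $d^\T u_n=0$, the perturbed bound of \cite[Sect.~3.2]{DS} reads
\begin{equation}\label{pert}
\mc_k(G)\leq \frac{n(k-1)}{2k}\,\lambda_{\max}(L+\Diag(d)).
\end{equation}
It is also valid for $k=2$, and for graphs it is equivalent to \cite[Thm.~3.1]{ALN}. Let $d_0=\frac{2|E|}{n}u_n-Au_n$. The choice $d=0$ gives \eqref{old}, while $d=d_0$ and $d=2d_0$ give the bounds
\[
\frac{k-1}{k}\Big(|E|-\frac n2\lambda_{\min}(A)\Big)
\quad\text{and}\quad
\frac{k-1}{k}\Big(2|E|-\frac n2\lambda_{\min}(D+A)\Big)
\]
from \cite{Nik} and \cite{ALN}, respectively.

It is convenient to trade the perturbation for a scaling. Let $W$ be a diagonal matrix with positive diagonal entries, which we regard as vertex weights, and let $w=\tr W$. From now on,
\[
\lambda_1\geq\lambda_2\geq\dots\geq\lambda_n=0
\]
denote the eigenvalues of $W^{-1/2}LW^{-1/2}$, and $\Delta_W=\max_{x\in V}D_{xx}/W_{xx}$. For $W=I$ these are the Laplacian eigenvalues and the maximum degree. For $W=D$ they are the normalized Laplacian eigenvalues and $\Delta_W=1$. We always have
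\begin{equation}\label{gap}
\lambda_1>\Delta_W,
\end{equation}
because $\Delta_W$ is the Rayleigh quotient of a standard basis vector, and this vector is not an eigenvector.

\begin{prop}\label{prop:scale}
Let $d^\T u_n=0$, $\mu=\lambda_{\max}(L+\Diag(d))$, and $W=\mu I-\Diag(d)$. Then $W$ has a positive diagonal, and the bound \eqref{pert} equals
\begin{equation}\label{oneeig}
\frac{w(k-1)}{2k}\,\lambda_1 .
\end{equation}
Moreover, $\lambda_1$ and $\mu$ have the same multiplicity.
\end{prop}

\begin{proof}
The matrix $W-L$ is positive semidefinite, so $W_{xx}\geq D_{xx}>0$. Its nullity is the multiplicity of $\mu$. Hence $\lambda_1=1$, with that same multiplicity. Finally, $w=n\mu$.
\end{proof}

To improve all of the above bounds, it therefore suffices to improve \eqref{oneeig} for arbitrary $W$.

\section{Bounds with $k-1$ eigenvalues}\label{sec:new}

In this section we prove the new bound, compare it with \eqref{oneeig}, and apply it to colorings.

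\subsection{The main bound}\label{sec:main}

Let $\Delta>0$, and let $\theta=(\theta_1,\dots,\theta_{k-1})$ with $\theta_1\geq\dots\geq\theta_{k-1}>-\Delta$. For a regular graph, one may think of $\Delta$ as the degree and of $-\theta_1,\dots,-\theta_{k-1}$ as the smallest adjacency eigenvalues. Put
\[
\eta=\Delta-\sum_{j=1}^{k-1}\theta_j,\qquad \ell=\Delta+\theta_{k-1}>0 .
\]
If $\eta>0$, let $z$ be the unique solution of the piecewise linear equation
\begin{equation}\label{z}
\sum_{j=1}^{k-1}(z-\theta_j)_+=\frac{2(k-1)}{k-2}\,\eta ,
\end{equation}
and define
\begin{equation}\label{beta}
\beta_k(\Delta;\theta)=\frac{1}{k\ell}\bigg(\frac{k-2}{4}\sum_{j:\,\theta_j<z}(z^2-\theta_j^2)+\theta_{k-1}\eta-\frac{\eta^2}{k-2}\bigg).
\end{equation}
If $\eta\leq 0$, let $\beta_k(\Delta;\theta)=0$. The expression \eqref{beta} arises as the minimum over a simplex of the quadratic function
\[
g(a)=(k-1)\sum_{j=1}^{k-1}\theta_ja_j+\theta_{k-1}\eta+\frac{1}{k-2}\bigg((k-1)^2\sum_{j=1}^{k-1}a_j^2-\eta^2\bigg).
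\]

\begin{lem}\label{lem:beta}
Let $\eta>0$ and $\beta=\beta_k(\Delta;\theta)$. Then
\[
k\ell\beta=\min\Big\{g(a):\ a\in\R^{k-1},\ a\geq 0,\ \sum_j a_j=\eta\Big\},
\]
and the minimum is attained at $a_j^*=\frac{k-2}{2(k-1)}(z-\theta_j)_+$. Moreover:
\begin{itemize}
\item[\rm(a)] $\displaystyle\beta\geq\frac{\eta}{k}-\frac{k-2}{4k\ell}\sum_j(\theta_j-\bar\theta)^2$, where $\bar\theta$ is the mean of the $\theta_j$, with equality if $z\geq\theta_1$;
\item[\rm(b)] $\displaystyle\beta\geq\frac{\eta(\eta+k\theta_{k-1})}{k\ell}$;
\item[\rm(c)] if $\theta_{k-1}\geq0$, then $\displaystyle\beta\geq\frac{k-1}{k\ell}\sum_j a_j^*(a_j^*+\theta_j)$;
\item[\rm(d)] if $\theta_{k-2}-\theta_{k-1}\geq\frac{2(k-1)}{k-2}\eta$, then $\displaystyle\beta=\frac{\eta(\eta+\theta_{k-1})}{\ell}$.
\end{itemize}
\end{lem}

\begin{proof}
The point $a^*$ is feasible by \eqref{z}. The $j$th partial derivative of $g$ at $a^*$ is $(k-1)\max\{z,\theta_j\}$. This is at least $(k-1)z$, with equality when $a_j^*>0$. As $g$ is convex, $a^*$ is a minimizer, and substituting it gives \eqref{beta}.

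For (a), write $a_j=\frac{\eta}{k-1}+b_j$ with $\sum_j b_j=0$. Then
\[
g(a)=\eta\ell+\sum_j\Big((k-1)(\theta_j-\bar\theta)b_j+\frac{(k-1)^2}{k-2}b_j^2\Big).
\]
The $j$th summand is at least $-\frac{k-2}{4}(\theta_j-\bar\theta)^2$, with equality for $a=a^*$ if $z\geq\theta_1$.

For (b) and (c) we use $\eta^2\leq(k-1)\sum_j a_j^2$. It shows that the last term of $g(a)$ is at least $(k-1)\sum_j a_j^2$, which gives (c). That term is then also at least $\eta^2$, and together with $\theta_j\geq\theta_{k-1}$ this gives (b).

In case (d) we have $z\leq\theta_{k-2}$. Hence $a^*=(0,\dots,0,\eta)$ and $g(a^*)=k\eta(\eta+\theta_{k-1})$.
\end{proof}

The main difficulty is that the sizes of the parts of an optimal partition are unknown. The next lemma compares arbitrary sizes with equal ones. The \emph{compression} of a symmetric matrix to a subspace is the operator on that subspace obtained by applying the matrix and then projecting orthogonally. The description of its eigenvalues used in the proof is classical, see \cite{Gol}.

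\begin{lem}\label{lem:comp}
Let $R=\Diag(\rho)$ with $0\leq\rho_1\leq\dots\leq\rho_k$, and let $v=(\sqrt{p_1},\dots,\sqrt{p_k})^\T$ with $p_1\geq\dots\geq p_k>0$. Let $\nu_1\leq\dots\leq\nu_{k-1}$ and $y_1\leq\dots\leq y_{k-1}$ be the eigenvalues of the compressions of $R$ to $v^\perp$ and to $u_k^\perp$, respectively. Then $\nu_j\geq y_j\geq0$ for all $j$, and
\begin{equation}\label{moments}
\sum_j y_j=\frac{k-1}{k}\sum_i\rho_i,\qquad
\sum_j y_j^2=\frac{k-2}{k}\sum_i\rho_i^2+\frac{1}{k^2}\Big(\sum_i\rho_i\Big)^2 .
\end{equation}
\end{lem}

\begin{proof}
Since $R\succeq0$, we have $y_j\geq0$. With $\Pi=I-\frac1k u_ku_k^\T$, the two sums are $\tr(\Pi R)$ and $\tr(\Pi R\Pi R)$, which gives \eqref{moments}.

To prove $\nu_j\geq y_j$, we may assume by continuity that the $\rho_i$ are distinct. On each interval $(\rho_j,\rho_{j+1})$, the function $\varphi(t)=\sum_i p_i/(\rho_i-t)$ increases from $-\infty$ to $+\infty$. If $\varphi(t)=0$, then $x=(R-tI)^{-1}v$ is orthogonal to $v$ and satisfies $Rx=tx+v$. So $\nu_j$ is the zero of $\varphi$ in $(\rho_j,\rho_{j+1})$. Likewise, $y_j$ is the zero of $\sum_i 1/(\rho_i-t)$ in that interval. By the orderings of $p$ and $\rho$, we have $(p_i-p_j)/(\rho_i-y_j)\leq0$ for every $i$. Therefore
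\[
\varphi(y_j)\leq p_j\sum_i\frac{1}{\rho_i-y_j}=0,
\]
and hence $y_j\leq\nu_j$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $G$ be a graph with vertex weights $W$, and let $3\leq k\leq n$. Let $\Delta\geq\Delta_W$, and let $\theta_1\geq\dots\geq\theta_{k-1}>-\Delta$ satisfy $\lambda_j\leq\Delta+\theta_j$ for $j=1,\dots,k-1$. Then
\begin{equation}\label{new}
\mc_k(G)\leq\frac w2\big(\Delta-\beta_k(\Delta;\theta)\big).
\end{equation}
\end{thm}

\begin{proof}
Since $|E|\leq w\Delta/2$, we may assume that $\eta>0$. Take an optimal partition $V_1,\dots,V_k$. Splitting a part does not decrease the cut, so we may assume that no part is empty. Let $p_iw$ be the total weight of $V_i$, ordered so that $p_1\geq\dots\geq p_k>0$, and let $v$ be the unit vector with entries $\sqrt{p_i}$.

\smallskip
\emph{Step 1: the quotient matrix.} Let $X$ be the $n\times k$ incidence matrix of the partition, and put
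\[
U=W^{1/2}X\Diag(wp)^{-1/2},\qquad M=U^\T W^{-1/2}LW^{-1/2}U,\qquad S=\Delta I-M .
\]
Then $U^\T U=I$, $M\succeq0$, and $Mv=0$. The number of edges leaving $V_i$ equals $wp_iM_{ii}$, and it is at most $wp_i\Delta$. Hence $S_{ii}\geq0$, and
\[
\delta:=\Delta-\frac{2\mc_k(G)}{w}=\sum_i p_iS_{ii}.
\]
We have to show that $\delta\geq\beta_k(\Delta;\theta)$.

Let $f_1,\dots,f_{k-1}$ be an orthonormal basis of $v^\perp$ consisting of eigenvectors of $M$, in order of decreasing eigenvalue. By interlacing, the eigenvalue of $f_j$ is at most $\lambda_j\leq\Delta+\theta_j$. With $e_j=\theta_j-\theta_{k-1}$, it follows that
\[
S\succeq S':=\Delta vv^\T-\sum_j\theta_jf_jf_j^\T=\ell vv^\T-\theta_{k-1}I-\sum_j e_jf_jf_j^\T .
\]
Note that $\tr S'=\eta$.

\smallskip
\emph{Step 2: truncating the part sizes.} Choose $\tau>p_k$ such that the numbers $\rho_i=(\tau-p_i)_+$ satisfy
\[
\sum_i\rho_i=\frac{\eta}{\ell},
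\]
and let $R=\Diag(\rho)$. The diagonal matrix $\tau I-R$ has entries $\min\{p_i,\tau\}\in(0,p_i]$. Using first $S_{ii}\geq0$ and then $S\succeq S'$, we get
\[
\delta\geq\tr\big((\tau I-R)S\big)\geq\tr\big((\tau I-R)S'\big)=\tau\eta-\tr(RS').
\]
Since $p_i=\tau-\rho_i$ whenever $\rho_i>0$, we have $\ell\,v^\T Rv=\tau\eta-\ell\sum_i\rho_i^2$. So $\tau$ cancels, and
\begin{equation}\label{step2}
\delta\geq\ell\sum_i\rho_i^2+\frac{\theta_{k-1}\eta}{\ell}+\sum_j e_j\,f_j^\T Rf_j .
\end{equation}

\smallskip
\emph{Step 3: passing to equal sizes.} The $\rho_i$ are nondecreasing, so Lemma \ref{lem:comp} applies. By Ky Fan's minimum principle and that lemma,
\[
\sum_{j\leq r}f_j^\T Rf_j\geq\sum_{j\leq r}\nu_j\geq\sum_{j\leq r}y_j\qquad(r=1,\dots,k-2).
\]
Multiplying by $\theta_r-\theta_{r+1}\geq0$ and summing over $r$ gives $\sum_j e_jf_j^\T Rf_j\geq\sum_j e_jy_j$.

Now put $a_j=\frac{k\ell}{k-1}y_j\geq0$. By \eqref{moments},
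\[
\sum_j a_j=\eta,\qquad k\ell^2\sum_i\rho_i^2=\frac{1}{k-2}\Big((k-1)^2\sum_j a_j^2-\eta^2\Big).
\]
Multiplying \eqref{step2} by $k\ell$, we thus find
\[
k\ell\delta\geq k\ell^2\sum_i\rho_i^2+k\theta_{k-1}\eta+(k-1)\sum_j(\theta_j-\theta_{k-1})a_j=g(a).
\]
Lemma \ref{lem:beta} completes the proof.
\end{proof}

The parameter $\Delta$ can be eliminated, at the price of a weaker bound.

\begin{cor}\label{cor:var}
Suppose that $\lambda_{k-1}>0$, and let $\bar\lambda$ be the mean of $\lambda_1,\dots,\lambda_{k-1}$. Then
\begin{equation}\label{var}
\mc_k(G)\leq\frac{w}{2k}\bigg(\sum_{j=1}^{k-1}\lambda_j+\frac{k-2}{4\lambda_{k-1}}\sum_{j=1}^{k-1}(\lambda_j-\bar\lambda)^2\bigg).
\end{equation}
\end{cor}

\begin{proof}
Take $\theta_j=\lambda_j-\Delta$, with $\Delta\geq\Delta_W$ so large that $\eta=k\Delta-\sum_{j<k}\lambda_j$ is positive. Then apply Theorem \ref{thm:main} and Lemma \ref{lem:beta}(a).
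\end{proof}

For $k=3$, parts (a) and (d) of Lemma \ref{lem:beta} cover all cases. If $\lambda_2>0$ and $\lambda_1+\lambda_2<3\Delta$, then \eqref{new} with $\theta_j=\lambda_j-\Delta$ becomes
\begin{equation}\label{three}
\mc_3(G)\leq
\begin{cases}
\dfrac{w(\lambda_1+3\lambda_2)^2}{48\lambda_2} & \text{if } 5\lambda_1+3\lambda_2\leq12\Delta,\\[2.5ex]
\dfrac w2\Big(\Delta-\dfrac{(3\Delta-\lambda_1-\lambda_2)(2\Delta-\lambda_1)}{\lambda_2}\Big) & \text{otherwise.}
\end{cases}
\end{equation}

\subsection{Comparison with the one-eigenvalue bounds}\label{sec:compare}

Theorem \ref{thm:main} leaves some freedom in the choice of $\Delta$ and $\theta$. One fixed choice already dominates \eqref{oneeig}.

\begin{thm}\label{thm:compare}
Let $\Delta=\Delta_W$ and $\theta_j=(\lambda_j-\Delta)_+$. Then the bound \eqref{new} is at most the bound \eqref{oneeig}, and it is strictly smaller if $\lambda_1$ has multiplicity less than $k-1$. More precisely, either \eqref{oneeig} exceeds the trivial bound $w\Delta/2$, or the right hand side of \eqref{new} is at most
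\begin{equation}\label{gain}
\frac{w(k-1)}{2k}\,\lambda_1-\frac{3w}{8k}\sum_{j=1}^{k-1}\big(\lambda_1-\max\{\lambda_j,\Delta\}\big).
\end{equation}
\end{thm}

\begin{proof}
Write $\beta=\beta_k(\Delta;\theta)$. By Lemma \ref{lem:beta}(b) we have $\beta\geq0$. This settles the case that \eqref{oneeig} exceeds $w\Delta/2$.

Otherwise $(k-1)\lambda_1\leq k\Delta$. By \eqref{gap} we have $\theta_1=\lambda_1-\Delta>0$, so $(k-1)\theta_1\leq\Delta\leq\ell$ and $\eta\geq0$. The sum in \eqref{gain} equals $C=\sum_j(\theta_1-\theta_j)$, and $C>0$ if $\lambda_{k-1}<\lambda_1$. Further,
\[
\sum_j(\theta_j-\bar\theta)^2\leq\sum_j(\theta_1-\theta_j)^2\leq\theta_1C\leq\frac{\ell C}{k-1}.
\]
The inequality in Lemma \ref{lem:beta}(a), which is trivial for $\eta=0$, now gives $k\beta\geq\eta-C/4$. Since $k\Delta-\eta=(k-1)\lambda_1-C$, we obtain $k(\Delta-\beta)\leq(k-1)\lambda_1-\frac34C$, as required.
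\end{proof}

Combining this with Proposition \ref{prop:scale} yields the following.

\begin{cor}
For every $d$ with $d^\T u_n=0$, Theorem \ref{thm:main} provides a bound that is at most \eqref{pert}. It is strictly smaller if the largest eigenvalue of $L+\Diag(d)$ has multiplicity less than $k-1$.
\end{cor}

This includes the vector $d$ that minimizes \eqref{pert}. Some condition on the multiplicity is needed, since \eqref{old} is attained by the regular complete $k$-partite graphs.

\subsection{A bound on the number of monochromatic edges}\label{sec:color}

Let $W=D$. Coutinho, Grandsire, and Passos \cite[Thm.~2]{CGP} showed that $G$ is not $k$-colorable if $\lambda_1+\dots+\lambda_{k-1}<k$. For regular graphs, this is the condition of Hoffman \cite{Hof} mentioned in the introduction. The bound \eqref{oneeig} is less than $|E|$ only under the stronger condition $(k-1)\lambda_1<k$. The new bound is less than $|E|$ in the entire range, and it measures how far $G$ is from being $k$-colorable.

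\begin{thm}\label{thm:color}
Let $\lambda_1\geq\lambda_2\geq\cdots$ be the normalized Laplacian eigenvalues of $G$, and suppose that $\eta=k-\sum_{j=1}^{k-1}\lambda_j$ is positive. Then in every coloring of $V$ with $k$ colors, the fraction of monochromatic edges is at least
\[
\frac{\eta\,\big(\eta+k(\lambda_{k-1}-1)\big)}{k\lambda_{k-1}}\geq\frac{\eta^2}{k}.
\]
\end{thm}

\begin{proof}
The eigenvalues sum to $n$, and $\lambda_n=0$. If $\lambda_{k-1}\leq1$, then $\sum_{j\geq k}\lambda_j\leq n-k$, contrary to $\eta>0$. So $\lambda_{k-1}>1$. Apply Theorem \ref{thm:main} and Lemma \ref{lem:beta}(b) with $w=2|E|$, $\Delta=1$, and $\theta_j=\lambda_j-1>0$. This gives the first expression. The inequality follows from $\eta\leq k$.
\end{proof}

\section{Graphs with prescribed eigenvalues and their max-$k$-cut}\label{sec:tight}

We now examine how good the new bound is. We begin with a small example, and then construct graphs that show its (near) optimality.

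\begin{example}\emph{The complement of two disjoint $4$-cycles.}\\
This graph is $5$-regular, with $8$ vertices and $20$ edges. Its largest Laplacian eigenvalues are $8$ and $6$. The bound \eqref{old} for $k=3$ is $21.33$. The graph is vertex-transitive, so no perturbation \eqref{pert} improves on this \cite[Sect.~4.1]{DS}. The bound \eqref{three} is $18.78$. The graph is the join of two copies of $2K_2$. Coloring one copy properly with two colors and the other with the third color cuts $18$ edges, so the new bound is exact after rounding.
\end{example}

\subsection{Quotient matrices}

In the remainder of this section, $\theta_1\geq\dots\geq\theta_{k-1}>0$ are rational numbers, and we normalize so that
\[
\eta=1-\sum_j\theta_j\geq0,\qquad \ell=1+\theta_{k-1}.
\]
We need a nonnegative symmetric matrix with prescribed eigenvalues and diagonal. The bordering construction below is due to Fiedler \cite{Fie}. For our purpose we also have to control its Perron vector.

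\begin{lem}\label{lem:quot}
Let $a_0,\dots,a_{k-1}$ be nonnegative rationals with sum $\eta$. There is a nonnegative symmetric matrix $S$ with diagonal $a_0,\dots,a_{k-1}$ and eigenvalues $1,-\theta_1,\dots,-\theta_{k-1}$, and a positive unit vector $v=(\sqrt{p_0},\dots,\sqrt{p_{k-1}})^\T$ with $Sv=v$, such that $\Diag(v)S\Diag(v)$ is rational and
\begin{equation}\label{perron}
p_j\leq\frac{a_j+\theta_j}{\ell}\qquad(j=1,\dots,k-1),
\end{equation}
with equality for $j=k-1$. If $a_0=a_1$, then $p_0=p_1$.
\end{lem}

\begin{proof}
Let $r_j=a_0+\sum_{i=1}^j(a_i+\theta_i)$, so that $r_{k-1}=1$. Start with $S_0=(a_0)$ and $v_0=(1)$. For $j\geq1$ put
\[
s_j=\frac{r_{j-1}+\theta_j}{r_j+\theta_j}\in(0,1),\qquad b_j=(r_j+\theta_j)\sqrt{s_j(1-s_j)},
\]
\[
S_j=\begin{pmatrix}S_{j-1}&b_jv_{j-1}\\ b_jv_{j-1}^\T&a_j\end{pmatrix},\qquad
v_j=\begin{pmatrix}\sqrt{s_j}\,v_{j-1}\\ \sqrt{1-s_j}\end{pmatrix}.
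\]
Suppose that $S_{j-1}v_{j-1}=r_{j-1}v_{j-1}$. The eigenvectors of $S_{j-1}$ orthogonal to $v_{j-1}$, extended by a zero, are eigenvectors of $S_j$. On the span of $(v_{j-1},0)$ and $(0,1)$, the matrix $S_j$ acts as
\[
\begin{pmatrix}r_{j-1}&b_j\\ b_j&a_j\end{pmatrix}=(r_j+\theta_j)\,xx^\T-\theta_jI,
\qquad x=\begin{pmatrix}\sqrt{s_j}\\ \sqrt{1-s_j}\end{pmatrix}.
\]
By induction, $S_jv_j=r_jv_j$ and the other eigenvalues of $S_j$ are $-\theta_1,\dots,-\theta_j$. Since $s_j$ and $b_j\sqrt{s_j(1-s_j)}$ are rational, induction also shows that the squared entries of $v_j$ and the entries of $\Diag(v_j)S_j\Diag(v_j)$ are rational.

Take $S=S_{k-1}$ and $v=v_{k-1}$. For $j\geq1$ we have
\[
p_j=(1-s_j)\prod_{i=j+1}^{k-1}s_i=\frac{a_j+\theta_j}{\ell}\prod_{i=j}^{k-2}\frac{r_i+\theta_{i+1}}{r_i+\theta_i}.
\]
Every factor of the last product is at most $1$, and the product is empty for $j=k-1$. Finally, $a_0=a_1$ gives $s_1=\frac12$, and so $p_0=p_1$.
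\end{proof}

\subsection{Regular graphs from cyclotomy}

Next we realize these matrices as quotients of simple regular graphs, in such a way that no other large Laplacian eigenvalues appear.

\begin{prop}\label{prop:graphs}
Let $a_i$ and $p_i$ be as in Lemma \ref{lem:quot}. There are infinitely many simple regular graphs with the following properties, where $\Delta$ denotes the degree. The $k-1$ largest Laplacian eigenvalues are $(1+\theta_j)\Delta$, $j=1,\dots,k-1$. Moreover, there is a partition $V_0,\dots,V_{k-1}$ in which $V_i$ has $p_in$ vertices and contains $p_ia_i|E|$ edges.
\end{prop}

\begin{proof}
The matrix $F=\Diag(v)S\Diag(v)$ is rational, with row sums $p_i$ and diagonal entries $p_ia_i$. Choose $N$ such that all $Np_i$ are integers, and divide $\{1,\dots,N\}$ into classes of sizes $Np_i$. For $x$ in class $i$ and $y$ in class $j$, let
\[
B_{xy}=\frac{c\,F_{ij}}{Np_ip_j},
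\]
where the positive integer $c$ is chosen to make all these numbers integers. Then $B$ is symmetric and nonnegative, with row sums $c$. Also $B=cUSU^\T$, where $U$ is the incidence matrix of the classes with its columns normalized. So the eigenvalues of $B/c$ are those of $S$, together with zeros.

Let $q\equiv1\pmod{2c}$ be a prime; there are infinitely many of these. The subgroup of index $c$ in $\mathbb F_q^*$ has even order $h=(q-1)/c$, and hence contains $-1$. Its cosets therefore define $c$ edge-disjoint $h$-regular Cayley graphs on the additive group of $\mathbb F_q$, with adjacency matrices $C_1,\dots,C_c$. The additive characters form a common basis of eigenvectors. For a nontrivial character, the eigenvalue of $C_i$ is an average of $c$ Gauss sums multiplied by roots of unity. Its absolute value is thus at most $\sqrt q$, see \cite[Ch.~8]{IR}.

Let $A$ be the block matrix whose $(x,y)$ block is $C_1+\dots+C_{B_{xy}}$. It is a symmetric $(0,1)$-matrix with zero diagonal and row sums $\Delta=ch=q-1$. On the vectors that are constant on each block, $A$ acts as $hB$. On the vectors that are, on each block, a multiple of a given nontrivial character, it acts as an $N\times N$ matrix with entries at most $B_{xy}\sqrt q$ in absolute value. The spectrum of $A/\Delta$ therefore consists of $1,-\theta_1,\dots,-\theta_{k-1}$ and of numbers of absolute value at most $c\sqrt q/(q-1)$. For large $q$ this is less than $\theta_{k-1}$, which proves the claim on the eigenvalues.

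Let $V_i$ be the union of the blocks in class $i$. It has $Np_iq=p_in$ vertices, and it contains $\frac12Nqch\,F_{ii}=p_ia_i|E|$ edges.
\end{proof}

\subsection{Optimality of the bound}

The function $\beta_k$ is homogeneous of degree one. For a $\Delta$-regular graph with largest Laplacian eigenvalues $(1+\theta_j)\Delta$, Theorem \ref{thm:main} therefore says that $\mc_k(G)\leq(1-\beta_k(1;\theta))|E|$.

\begin{thm}\label{thm:tight}
Let $k\geq3$, let $\theta_1\geq\dots\geq\theta_{k-1}>0$ be rational with $\eta=1-\sum_j\theta_j\geq0$, and let $\beta=\beta_k(1;\theta)$. There are infinitely many simple regular graphs $G$ whose $k-1$ largest Laplacian eigenvalues are $1+\theta_1,\dots,1+\theta_{k-1}$ times the degree, and for which
\[
\Big(1-\frac{k}{k-1}\,\beta\Big)|E|\leq\mc_k(G)\leq(1-\beta)|E| .
\]
The graphs can be chosen with $\mc_k(G)=(1-\beta)|E|$ in each of the following cases:
\begin{itemize}
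\item[\rm(i)] $\theta_{k-2}-\theta_{k-1}\geq\frac{2(k-1)}{k-2}\,\eta$;
\item[\rm(ii)] $\theta_1=\dots=\theta_{k-2}$, and in particular whenever $k=3$.
\end{itemize}
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{thm:main}. The partition in Proposition \ref{prop:graphs} leaves a fraction $\sigma=\sum_{i=0}^{k-1}p_ia_i$ of the edges uncut. It remains to choose the $a_i$ such that $\sigma\leq\frac{k}{k-1}\beta$, and such that $\sigma\leq\beta$ in cases (i) and (ii). If $\eta=0$, then $\sigma=0$, so let $\eta>0$.

In general, take $a_0=0$ and $a_j=a_j^*$ for $j\geq1$. These numbers are rational by \eqref{z}. From \eqref{perron} and Lemma \ref{lem:beta}(c) we get
\[
\sigma\leq\frac1\ell\sum_j a_j^*(a_j^*+\theta_j)\leq\frac{k}{k-1}\,\beta .
\]

In case (i), take $a_{k-1}=\eta$ and all other $a_i$ equal to zero. Then $\sigma=\eta(\eta+\theta_{k-1})/\ell$, which equals $\beta$ by Lemma \ref{lem:beta}(d).

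In case (ii), let $e=\theta_1-\theta_{k-1}$ and $t=\frac{(k-2)e}{2k(k-1)}$. We may assume that (i) fails, which means that $t<\eta/k$. Take
\[
a_0=\dots=a_{k-2}=\frac\eta k-t,\qquad a_{k-1}=\frac\eta k+(k-1)t .
\]
Then $\sigma=\eta/k+t(kp_{k-1}-1)$. Using $p_{k-1}=(a_{k-1}+\theta_{k-1})/\ell$ and $\eta+k\theta_{k-1}=\ell-(k-2)e$, we find
\[
\sigma=\frac\eta k+\frac{t\,\big(k(k-1)t-(k-2)e\big)}{\ell}=\frac\eta k-\frac{(k-2)^2e^2}{4k(k-1)\ell}.
\]
Here $\sum_j(\theta_j-\bar\theta)^2=\frac{k-2}{k-1}e^2$, so $\sigma\leq\beta$ by Lemma \ref{lem:beta}(a).
\end{proof}

Since $\beta_k$ is continuous, irrational or zero values of the $\theta_j$ are covered in the limit. Condition (i) holds for all spectra with $\theta_{k-2}>\theta_{k-1}$ that are close enough to the threshold $\eta=0$. The graphs in the last part of the proof attain equality in \eqref{var} with $e>0$ allowed, so the constant $\frac{k-2}{4}$ in Corollary \ref{cor:var} cannot be lowered for any $k$.

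The construction also shows that the quadratic dependence on $\eta$ in Theorem \ref{thm:color} is correct. Fix a rational $\eta\in(0,1)$. For small $\varepsilon>0$, take $\theta_2=\dots=\theta_{k-1}=\varepsilon$, $a_0=a_1=0$, and $a_2=\dots=a_{k-1}=\eta/(k-2)$. By \eqref{perron}, the fraction of monochromatic edges is then at most $\eta^2/(k-2)+\varepsilon$.

\begin{example}\emph{An exact bound where the one-eigenvalue bounds are trivial.}\\
Let $k\geq3$. Choose rationals $\theta_1>\dots>\theta_{k-1}>0$ with sum $1$ and $\theta_1\geq\frac34$, and then decrease $\theta_{k-1}$ slightly. Now $\eta>0$ and (i) holds. For the graphs constructed in that case, the bound \eqref{new} equals $\mc_k(G)$ and is less than $|E|$.

In these graphs $a_0=a_1=0$, so $V_0$ is an independent set and $p_0=p_1$. By \eqref{perron}, $2p_0=1-\sum_{j\geq2}p_j\geq\theta_1$. The edges leaving $V_0$ show that $\mc_2(G)\geq2p_0|E|\geq\frac34|E|$. For every $d$, the bound \eqref{pert} for $k$ parts is $\frac{2(k-1)}{k}\geq\frac43$ times the same bound for two parts. Hence it is at least $|E|$.
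\end{example}

\section{Conclusion}

Theorem \ref{thm:main} gives a closed form bound for the max-$k$-cut that takes $k-1$ eigenvalues into account. It dominates the eigenvalue bound of Van Dam and Sotirov, its diagonal perturbations, and its adjacency and signless Laplacian variants. For regular graphs it is nontrivial exactly in the range where Hoffman's condition on the $k-1$ smallest eigenvalues excludes a $k$-coloring.

By Theorem \ref{thm:tight}, it is the best possible bound on $\mc_3(G)/|E|$ in terms of the two largest normalized Laplacian eigenvalues. For $k\geq4$ we have determined the best possible bound in terms of $k-1$ such eigenvalues exactly in cases (i) and (ii). For the other spectra, a factor of at most $k/(k-1)$ in the number of uncut edges remains open. These optimality statements concern bounds that depend on the eigenvalues alone. We do not claim that \eqref{new} dominates bounds that use more information about the graph, such as those in \cite{AN,FJ}.

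\begin{thebibliography}{99}

\bibitem{ALN} J.~Alencar, L.~de Lima, and V.~Nikiforov. On graphs with eigenvectors in $\{1,-1,0\}$ and the max $k$-cut problem. arXiv:2211.15314, 2022.

\bibitem{AN} M.F.~Anjos and J.~Neto. A class of spectral bounds for Max $k$-Cut. \emph{Discrete Appl. Math.} 279 (2020), 12--24.

\bibitem{BN} B.~Bollob\'as and V.~Nikiforov. Graphs and Hermitian matrices: eigenvalue interlacing. \emph{Discrete Math.} 289 (2004), 119--127.

\bibitem{CGP} G.~Coutinho, R.~Grandsire, and C.~Passos. Colouring the normalized Laplacian. arXiv:1910.06947, 2019.

\bibitem{CH} G.~Coutinho and L.~Higino. A lifted entropy splitting lemma and applications. arXiv:2610.40145, 2026.

\bibitem{DS} E.R.~van Dam and R.~Sotirov. New bounds for the max-$k$-cut and chromatic number of a graph. \emph{Linear Algebra Appl.} 488 (2016), 216--234.

\bibitem{DP} C.~Delorme and S.~Poljak. Laplacian eigenvalues and the maximum cut problem. \emph{Math. Programming} 62 (1993), 557--574.

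\bibitem{DH} W.E.~Donath and A.J.~Hoffman. Lower bounds for the partitioning of graphs. \emph{IBM J. Res. Develop.} 17 (1973), 420--425.

\bibitem{Fie} M.~Fiedler. Eigenvalues of nonnegative symmetric matrices. \emph{Linear Algebra Appl.} 9 (1974), 119--142.

\bibitem{FJ} A.~Frieze and M.~Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. \emph{Algorithmica} 18 (1997), 67--81.

\bibitem{Gol} G.H.~Golub. Some modified matrix eigenvalue problems. \emph{SIAM Rev.} 15 (1973), 318--334.

\bibitem{Hae} W.H.~Haemers. Interlacing eigenvalues and graphs. \emph{Linear Algebra Appl.} 226--228 (1995), 593--616.

\bibitem{Hof} A.J.~Hoffman. On eigenvalues and colorings of graphs. In \emph{Graph Theory and its Applications} (B.~Harris, ed.), Academic Press, 1970, 79--91.

\bibitem{IR} K.~Ireland and M.~Rosen. \emph{A Classical Introduction to Modern Number Theory}, second edition. Springer, 1990.

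\bibitem{MP} B.~Mohar and S.~Poljak. Eigenvalues and the max-cut problem. \emph{Czechoslovak Math. J.} 40 (1990), 343--352.

\bibitem{Nik} V.~Nikiforov. Max $k$-cut and the smallest eigenvalue. \emph{Linear Algebra Appl.} 504 (2016), 462--467.

\bibitem{RW} F.~Rendl and H.~Wolkowicz. A projection technique for partitioning the nodes of a graph. \emph{Ann. Oper. Res.} 58 (1995), 155--179.

\end{thebibliography}

\end{document}
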